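\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Rect}{\mathcal{R}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Exact intervals with unknown Hurst index]
{Exact confidence intervals for drifted\\ sub-fractional Brownian motion\\ with unknown Hurst index}
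\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear trend observed on a grid through sub-fractional Brownian motion has a Student interval of exact level when the Hurst index is known. We ask whether exactness needs that knowledge, and show that it does not. For every level, and every sample size beyond an absolute constant, we construct a randomised, translation equivariant interval of finite expected length whose coverage equals the nominal level for all values of the drift, the scale and the Hurst index. Its endpoints agree to first order with those of the Student interval that uses the true index, and this agreement extends to superpositions of several components. For fractional Brownian motion no exact, equivariant, bounded interval exists at any sample size. The difference comes from the continuation of the two covariances beyond $H=1$.
\end{abstract}

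\maketitle

\section{Introduction}

The sub-fractional Brownian motion $S^H$ of Bojdecki, Gorostiza and Talarczyk \cite{BGT04} is a centred Gaussian process. In terms of $p=2H\in(0,2)$ its covariance is
\begin{equation}\label{eq:cov}
R_p(s,t)=s^p+t^p-\tfrac12\bigl[(s+t)^p+|s-t|^p\bigr],\qquad s,t\ge0 .
\end{equation}
It shares the self-similarity of fractional Brownian motion but not the stationarity of its increments. In statistical work this is usually a complication. Here it makes possible a kind of inference that the fractional model does not allow.

For known $H$, Kuang and Liu \cite{KL15} gave the limit theory of the maximum likelihood estimators of a drift and a scale. Al-Harby, Mliki and Al-Ohali \cite{AMA26} treated a sum of independent sub-fractional components with a common scale, and obtained intervals of exact level at every sample size. They regard a known Hurst vector as part of the price of exactness, and measure what happens to the coverage when that vector is wrong. For unknown indices the procedures we know of are approximate. Beran \cite{Ber89} proposed an approximate test of location under long memory, and Al-Harby and Mliki \cite{AM26} proved that the plug-in Student interval is asymptotically valid for sums of fractional Brownian motions.

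This leaves a finite-sample question. \emph{Is there a bounded confidence interval for the drift whose coverage is exactly $1-\gamma$ for every value of the Hurst index?} Boundedness excludes the procedure that reports $\R$ with probability $1-\gamma$. The difficulty lies in the equality, which imposes a continuum of constraints on finitely many observations. The classical constructions of similar tests by Wijsman \cite{Wij58} and Linnik \cite{Lin68} exploit algebraic relations between the parameters of an exponential family, whereas $H$ enters \eqref{eq:cov} transcendentally. For a persistent autoregression, Moreira and Mour\~ao \cite{MM16} construct tests that are approximately similar.

Several of our ingredients are known. Bojdecki, Gorostiza and Talarczyk \cite{BGT07} showed that $(2-p)R_p$ remains a covariance up to $p=4$. The use of harmonic functions to compute expectations under a Cauchy law is developed by McCullagh \cite{McC96}. Our negative result combines analytic continuation with the argument of Gleser and Hwang \cite{GH87} and Dufour \cite{Duf97} for nearly unidentified parameters. The main new step is that every function of $p$ holomorphic near $[0,4]$ has a bounded, scale-free, exactly unbiased estimator based on two observations (Theorem \ref{th:unb}). This allows the error in the level of an approximate interval to be removed altogether.

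\subsection*{The observation scheme and the results}
As in \cite{AMA26}, the data are $\bY=(Y(t_1),\dots,Y(t_N))^\top$, where $t_k=kh$ and
\begin{equation}\label{eq:model}
Y(t)=\mu t+\beta\sum_{r=1}^mS^{H_r}(t)
\end{equation}
with independent components. We construct intervals $C_N$, depending only on the data and on one auxiliary uniform variable, such that for $m=1$
\begin{equation}\label{eq:exact}
\Prob_{\mu,\beta,H}(\mu\in C_N)=1-\gamma\qquad\text{for all }\mu\in\R,\ \beta>0,\ H\in(0,1).
\end{equation}
They are translation equivariant and have finite expected length. They exist for all $N\ge M_0$, where $M_0$ is an absolute constant, and three suitably placed observations are enough (Theorem \ref{th:three}).

Exactness costs nothing to first order. The intervals can be chosen so that their endpoints differ from those of the Student interval computed with the true Hurst index by a vanishing fraction of its length. This last property holds for every $m$ (Theorem \ref{th:eff}), although we prove the equality \eqref{eq:exact} only for $m=1$.

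For fractional Brownian motion the answer is negative. Every exact equivariant interval is unbounded with positive probability, even if it is randomised and the index is known to lie in an arbitrarily short open interval (Theorem \ref{th:fbm}).

\section{The model and its continuation}

\subsection{Standing assumptions}

\begin{assumption}\label{as:main}
The mesh $h>0$ and the level $1-\gamma\in(0,1)$ are fixed. The drift, the scale and the Hurst indices in \eqref{eq:model} are unknown. Until Section \ref{se:large} we take $m=1$ and write $p=2H$.
\end{assumption}

A \emph{randomised interval} $C$ has endpoints that are measurable functions of $\bY$ and of an independent variable $U$, uniform on $(0,1)$. It is \emph{exact} if \eqref{eq:exact} holds, and \emph{equivariant} if adding $ct$ to $Y(t)$ translates it by $c$. We allow $C$ to be empty; reporting the point $Y(t_N)/t_N$ instead would change neither coverage nor length.

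A \emph{design} is a finite set $D$ of rationals in $(0,1]$. A \emph{form} is a finite real combination $\xi=\sum\xi_te_t$ of the evaluations $e_t(y)=y(t)$. We put $\tau(t)=t$ and call $\xi$ a \emph{contrast} if $\xi(\tau)=0$. Kernels act bilinearly on forms, and $G[\xi]$ stands for $G(\xi,\xi)$.

A \emph{neighbourhood of $[0,4]$} means an open rectangle $\Omega\supset[0,4]$, symmetric about the real axis, with closure in the strip $|\im p|<1$. We write $\Hol(\Omega)$ for the bounded holomorphic functions on $\Omega$ that are real on the real axis, with the supremum norm.

\subsection{The covariance beyond $H=1$}

With the convention $0^p=0$ for all complex $p$, set
\[
G_p(s,t)=\frac{R_p(s,t)}{2-2^{p-1}} .
\]
Since $R_2=0$, this is holomorphic for $|\im p|<1$. It satisfies $G_p(cs,ct)=c^pG_p(s,t)$ and $G_p(t,t)=t^p$. We shall use the binomial expansion
\begin{equation}\label{eq:binom}
R_p(s,t)=s^p-\sum_{j\ge1}\binom p{2j}s^{2j}t^{p-2j},\qquad 0<s<t .
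\end{equation}
The next lemma is a strict form of the positivity proved in \cite{BGT07}.

\begin{lemma}\label{le:pd}
On every design, $G_p$ is positive definite for $0\le p<4$, and $G_4(s,t)=s^2t^2$. On the forms that annihilate $t^2$, the kernel $G_p/(4-p)$ is holomorphic in the strip and positive definite for $0\le p\le4$.
\end{lemma}

\begin{proof}
Direct substitution gives $G_4$, and also $G_0(s,t)=\frac23+\frac13\mathbf 1_{\{s=t\}}$. The integral
\[
J_p(s,t)=\int_0^\infty(1-\cos s\lambda)(1-\cos t\lambda)\,\lambda^{-1-p}\,d\lambda
\]
is holomorphic for $0<\re p<4$. For $0<p<2$, linearising the product of cosines shows that it is a multiple of $R_p$. Hence $J_p=J_p(1,1)G_p$ on $(0,2)$, and by continuation on $(0,4)$. Definiteness follows from the linear independence of the functions $1-\cos t\lambda$.

On forms annihilating $t^2$ the kernel $G_4$ vanishes, so the quotient is holomorphic. For such a form $\xi\ne0$ we have $\sum\xi_t(1-\cos t\lambda)=O(\lambda^4)$ at the origin. Since $(4-p)J_p(1,1)\to\frac14$ as $p\uparrow4$, the quotient $G_p[\xi]/(4-p)$ tends to a positive limit.
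\end{proof}

For $0\le p\le4$, let $\E_p$ denote expectation for a centred Gaussian vector $X$ with covariance $G_p$. We write $\E_p\psi$ for $\E_p\psi(X)$. If the points of $D$ have a common denominator $n\le N$, put $N'=n\lfloor N/n\rfloor$. Then
\begin{equation}\label{eq:y}
y(t)=Y(t\,t_{N'})/t_{N'},\qquad t\in D,
\end{equation}
is observable and has the law of $\mu\tau+sX$ for some $s>0$.

\subsection{Statistics and intervals}

By a \emph{statistic} on $D$ we mean a Borel function $\psi:\R^D\to\R$ with the following properties: $\psi(cy)=\psi(y)$ for $c\ne0$; $\psi$ is $C^2$ near $\tau$; $\psi$ is continuous along every line parallel to $\tau$; and
\[
V(\psi)=\sup_y\ \bigl\{\text{total variation of }x\mapsto\psi(y-x\tau)\bigr\}<\infty .
\]
A statistic on $D$ is also one on any larger design. It is \emph{similar} if $\E_p\psi$ is constant on $(0,4)$. Along each line $\psi$ tends to $\psi(\tau)$ at both ends, so
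\begin{equation}\label{eq:sup}
|\psi-\psi(\tau)|\le\tfrac12V(\psi).
\end{equation}
By homogeneity the differential $d\psi(\tau)$ is a contrast. We put $\Delta(y)=\dist(y,\R\tau)/|y|$, with $\Delta(0)=0$.

\begin{lemma}\label{le:int}
Let $A\ge0$ be a statistic with $A(\tau)=0$ and $V(A)\le2$, and let $y$ be given by \eqref{eq:y}. There is an equivariant randomised interval $C$ of finite expected length such that
\[
\Prob(x\in C\mid\bY)=A(y-x\tau),\qquad x\in\R .
\]
In particular $C$ is exact if $A$ is similar with mean $1-\gamma$.
\end{lemma}

\begin{proof}
Write $A(y-x\tau)=a_+(x)-a_-(x)$, where $a_\pm(x)$ are the positive and negative variations on $(-\infty,x]$. Both increase from $0$ to a common limit, which is at most $1$. The set $C=\{x:a_-(x)<U\le a_+(x)\}$ is an equivariant interval with the stated inclusion probabilities. Since $A$ has a minimum at $\tau$, we have $A\le K\Delta^2$ for some $K$. The conditional expected length is therefore at most
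\[
K\int_\R\Delta(y-x\tau)^2\,dx=\pi K\dist(y,\R\tau)/|\tau|,
\]
which is integrable.
\end{proof}

Many of our statistics have the form $u(\xi/\eta)$ with $\eta(\tau)\ne0$, where $0/0$ is read as $\xi(\tau)/\eta(\tau)$. Along a line parallel to $\tau$ the ratio is constant or a M\"obius function. Thus $V(u(\xi/\eta))$ is at most the variation of $u$ on the circle $\R\cup\{\infty\}$.

For a compact interval $I\subset\R$ and a real $g\in C(I)$, let $P_Ig$ be the continuous function on the Riemann sphere that equals $g$ on $I$ and is harmonic elsewhere. It is invariant under conjugation.

\begin{lemma}\label{le:harm}
Let $u=P_Ig$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The variation of $u$ on $\R\cup\{\infty\}$ is at most twice that of $g$.
\item If $\xi,\eta$ are linearly independent and $0\le p<4$, then $2\E_pu(\xi/\eta)=u(z_1)+u(z_2)$, where $z_1,z_2$ are the roots of $G_p[\xi-z\eta]=0$.
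\end{enumerate}
\end{lemma}

\begin{proof}
After a real M\"obius map we may take $I=[-\infty,0]$. The square root and the Poisson formula give $u(x)=\frac2\pi\int_0^\infty g(-xv^2)(1+v^2)^{-1}dv$ for $x>0$, which proves (i). In (ii) the roots are conjugate, and the ratio has the Cauchy density that is the Poisson kernel of the upper half-plane at the upper root.
\end{proof}

\section{Unbiased estimation from two observations}

\subsection{A closed curve of zeros}

For an integer $M$ put $L=\log M$, $r(p)=G_p(1,M)$ and
\[
Q_s(p)=M^p\,G_p[e_1-se_{1/M}]=M^p-2s\,r(p)+s^2 .
\]
Fix $0<\delta\le\frac12$ and consider the thin rectangle
\[
\Rect=\bigl\{p:\ -\delta\le\re p\le4+\delta,\ |\im p|\le3\pi/(2L)\bigr\}.
\]

\begin{lemma}\label{le:curve}
For all large $M$ there are an interval $I=[s_-,s_+]$, with $1<s_-<M<s_+<M^2$, and a continuous path $\zeta:I\to\Rect$ of bounded variation such that:
\begin{enumerate}[label=\textup{(\roman*)}]
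\item for $s\in I$, the zeros of $Q_s$ in $\Rect$ are $\zeta(s)$ and $\overline{\zeta(s)}$;
\item on $(s_-,s_+)$ the path is real analytic and $\im\zeta>0$, while its ends are real with $\zeta(s_-)<0$ and $\zeta(s_+)\ge4$;
\item the second root $s^*=M^{\zeta(s)}/s$ of $z\mapsto Q_z(\zeta(s))$ never belongs to $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=\re p$. The coefficients $\binom p{2j}$ with $j\ge2$ vanish at $p=2$, so \eqref{eq:binom} gives, uniformly on $\Rect$,
\begin{equation}\label{eq:r}
r(p)=a(p)+b(p)M^{p-2}+O(M^{x-4}),\qquad a(p)=\frac2{4-2^p},\quad b(p)=\frac{p(p-1)}{2^p-4}.
\end{equation}
The sum $a+b$ is regular at $2$, and $|M^{p-2}-1|\le L|p-2|\max(1,M^{x-2})$. Hence
\begin{equation}\label{eq:rb}
r(p)=O\bigl(L\max(1,M^{x-2})\bigr).
\end{equation}
We have $a'>0$ on $[-1,1]$. We also have $b'<0$ on $[3,5]$, because
\[
\frac{b'}b=\frac1p+\frac1{p-1}-\frac{2^p\log2}{2^p-4}
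\]
is at most $\frac56-\frac43\log2<0$ on $[3,4]$ and at most $\frac7{12}-\log2<0$ on $[4,5]$. Put
\[
s_0=2a(-\delta/2)>1,\qquad s_1=\frac{M^2}{2b(4+\delta/2)}<M^2,
\]
the last inequality following from $b(5)=\frac57$.

We first show that $Q_s$ has no zero on $\partial\Rect$ when $s_0\le s\le s_1$. On the upper side $M^p=-iM^x$, and there are three cases.
\begin{itemize}
\item If $x\le1$, then $r=a+O(1/M)$, and $\im a$ is positive and of order $1/L$. So $\im Q_s=-M^x-2s\im r<0$.
\item If $1\le x\le3$, then $|M^p+s^2|\ge\sqrt2\,sM^{x/2}$, whereas $r=o(M^{x/2})$ by \eqref{eq:rb}.
\item If $x\ge3$, then $M^{2-p}r=b+O(1/M)$, and $\im b$ is negative and of order $1/L$. So $\im(M^{-p}Q_s)=s^2M^{-x}-2sM^{-2}\im(M^{2-p}r)>0$.
\end{itemize}
The lower side follows by conjugation. For fixed $x$, uniformly in $\im p$ and in $1\le s\le M^2$, \eqref{eq:r} gives
\begin{equation}\label{eq:ends}
\begin{aligned}
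Q_s(p)/s&=s-2a(x)+o(1)&&\text{if }x<0,\\
M^{-p}Q_s(p)&=1-2sM^{-2}b(x)+o(1)&&\text{if }x>4 .
\end{aligned}
\end{equation}
At $x=-\delta$ and $x=4+\delta$ these have positive real part for $s_0\le s\le s_1$. This deals with the vertical sides.

The number of zeros in $\Rect$ is therefore the same for all $s\in[s_0,s_1]$. Take $s=M$. By \eqref{eq:rb}, $2M|r|<|M^p+M^2|$ on $\partial\Rect$ and on $\Rect\cap\R$. The zeros of $M^p+M^2$ in $\Rect$ are $2\pm i\pi/L$. By Rouch\'e's theorem every $Q_s$ has two zeros, and those of $Q_M$ are not real. On the other hand \eqref{eq:ends} gives $Q_{s_0}(-\delta/4)<0$ and $Q_{s_1}(4+\delta/4)<0$, so $Q_{s_0}$ and $Q_{s_1}$ have real zeros.

Let $(s_-,s_+)$ be the maximal interval around $M$ on which the zeros are not real, and let $\zeta(s)$ be the upper one. It is a simple zero, hence analytic in $s$, and at $s_\pm$ it tends to a double real zero. By Lemma \ref{le:pd} real zeros avoid $[0,4)$. By \eqref{eq:rb}, $Q_s>0$ on $[4,4+\delta]$ if $s\le M$, and $Q_s>0$ on $[-\delta,0]$ if $s\ge M$. This proves (i) and (ii).

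The symmetric functions of the two zeros are given by contour integrals over $\partial\Rect$, so they are analytic near $I$. Thus $\re\zeta$ and $(\im\zeta)^2$ are piecewise monotone, and $\zeta$ has bounded variation.

Finally, for interior $s$ the argument of $s^*$ is $L\im\zeta\in(0,3\pi/2)$. At $s_-$ we have $s^*<1$, and at $s_+$ we have $s^*>M^2$. This proves (iii).
\end{proof}

\subsection{The estimator}

\begin{theorem}\label{th:unb}
Let $\Omega$ be a neighbourhood of $[0,4]$. There are an even integer $M\ge4$, a constant $K_\Omega$ and an open set $\mathcal O\ni\tau$ with the following property. For every $F\in\Hol(\Omega)$ there is a statistic $\widehat F=u(e_1/e_{1/M})$ such that
\[
\E_p\widehat F=F(p)\quad(0<p<4),\qquad V(\widehat F)+\|\widehat F\|_{C^2(\mathcal O)}\le K_\Omega\|F\| .
\]
\end{theorem}

\begin{proof}
Choose $\delta$ and $M$ so that $\Rect\subset\Omega$ and Lemma \ref{le:curve} applies. Define an operator on $C(I)$ by $\mathcal Kg(s)=(P_Ig)(s^*)$. It is positive and $\mathcal K1=1$. The points $s^*$ form a compact set disjoint from $I$, so Harnack's inequality gives $c>0$ with $\min\mathcal Kg\ge c\max\mathcal Kg$ for all $g\ge0$. Applied to $g-\min g$, this yields
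\[
\osc\mathcal Kg\le(1-c)\osc g .
\]
As in Neumann's method for the Dirichlet problem, $1+\mathcal K$ is then invertible modulo constants. It doubles constants, so it is invertible on $C(I)$. Let $g$ solve
\begin{equation}\label{eq:neu}
g+\mathcal Kg=2\re F\circ\zeta,
\end{equation}
and put $u=P_Ig$. Then $\sup|u|=O(\|F\|)$.

Let $z_1(p),z_2(p)$ be the roots of $z\mapsto Q_z(p)$, and put $\Theta(p)=u(z_1(p))+u(z_2(p))$. This is a continuous function on $\Rect$. The path $\zeta$ and its conjugate form a closed curve that winds once around $(0,4)$. The component $\mathcal W$ of its complement containing $(0,4)$ therefore lies in $\Rect$.

For $p\in\mathcal W$ neither root is in $I$, by Lemma \ref{le:curve}(i). Hence $\Theta$ is harmonic on $\mathcal W$, the isolated points where $z_1=z_2$ being removable. At $p=\zeta(s)$ the roots are $s$ and $s^*$, so \eqref{eq:neu} and conjugation give $\Theta=2\re F$ on $\partial\mathcal W$. The maximum principle extends this to $\mathcal W$. Lemma \ref{le:harm}(ii) now gives $\E_p\widehat F=F(p)$ on $(0,4)$.

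For the bounds, write \eqref{eq:neu} as $g(s)=2\re F(\zeta(s))-u(s^*)$. The first two derivatives of $F$ on $\Rect$, and of $u$ near the points $s^*$, are $O(\|F\|)$. The paths $\zeta$ and $s^*$ have bounded variation and are analytic near $s=M$. So the variation of $g$ and its $C^2$ norm near $M$ are $O(\|F\|)$. The ratio $e_1/e_{1/M}$ equals $M$ at $\tau$, and Lemma \ref{le:harm}(i) completes the proof.
\end{proof}

\section{Intervals of exact level}

\subsection{Three observations suffice}

Subtracting $\widehat F$ makes an expectation constant, but Lemma \ref{le:int} also needs a statistic whose minimum is at $\tau$. For this we use the contrast
\[
\xi_0=e_1-2e_{1/2}.
\]
It does not annihilate $t^2$, so $G_p[\xi_0]>0$ on the closed interval $[0,4]$. Fix a neighbourhood $\Omega_0$ of $[0,4]$ on whose closure $G_p[\xi_0]\ne0$. Let $M_0$ be the integer that Theorem \ref{th:unb} assigns to $\Omega_0$, and put $D_0=\{1/M_0,1/2,1\}$.

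\begin{lemma}\label{le:bar}
Let $D\supset D_0$ be a design and let $\eps,\lambda>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every contrast on $D$ is the differential at $\tau$ of a similar statistic $\psi$ on $D$ with $\psi(\tau)=0$ and $V(\psi)\le\eps$.
\item There is a similar statistic $B$ on $D$ with
\[
B(\tau)=0,\qquad B\ge\tfrac18\min(1,\lambda\Delta^2),\qquad V(B)\le2+\eps,\qquad\E_pB\ge1-\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=|D|$. Choose contrasts $\xi_1,\dots,\xi_{2n}$, any $n-1$ of which span all contrasts. Take them so close to $\xi_0$ that $G_p[\xi_j]\neq0$ on $\overline{\Omega_0}$. The roots $w_1,w_2$ of $G_p[e_1-w\xi_j]=0$ are then bounded on $\Omega_0$.

Let $g$ be Lipschitz on $[-1,1]$ and smooth near $0$, and let $u=P_{[-1,1]}g$. For $|z|>1$ we have $u(z)=\re\phi(1/z)$, where $\phi$ is holomorphic in the unit disc with real coefficients. For small $\delta>0$, Lemma \ref{le:harm}(ii) gives
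\[
\E_p\,u\bigl(\xi_j/(\delta e_1)\bigr)=\tfrac12\bigl[\phi(\delta w_1)+\phi(\delta w_2)\bigr]=u(\infty)+F_j(p).
\]
Being symmetric in the roots, $F_j$ belongs to $\Hol(\Omega_0)$, and $\|F_j\|=O(\delta)$. Thus
\[
\psi_j=u\bigl(\xi_j/(\delta e_1)\bigr)-\widehat F_j
\]
is a similar statistic on $D$ with mean $u(\infty)$.

For (i) take $g(x)=x$. Then $V(\delta\psi_j)=O(\delta)$, and the differential of $\delta\psi_j$ at $\tau$ is $\xi_j+O(\delta^2)$. A given contrast is therefore the differential of a combination of $\delta\psi_1,\dots,\delta\psi_{n-1}$ whose coefficients stay bounded as $\delta\to0$. Take $\delta$ small and subtract the value at $\tau$.

For (ii) take $g(x)=\min(1,x^2/\kappa^2)$ with $0<\kappa<\frac12$. The formula for the harmonic measure of a segment gives, for $-1<w<1$,
\[
1-u(1/w)=\frac1\pi\int_{-\kappa}^\kappa\bigl(1-g(s)\bigr)\frac{\sqrt{1-w^2}}{1-sw}\,\frac{ds}{\sqrt{1-s^2}} .
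\]
The kernel is bounded and unimodal in $w$. So, on the real axis outside $[-1,1]$, both the size and the variation of $1-u$ are $O(\kappa)$. Fix $\kappa$ so that $u(\infty)>1-\eps$, the variation of $u$ is less than $2+\eps$, and $u(x)\ge\frac12\min(1,x^2)$ on $\R$.

Let $B_0$ be the average of the $2n$ statistics $u(\xi_j/(\delta e_1))$. It vanishes at $\tau$ together with its differential. There is $c>0$ such that, for each $y$, at most $n-2$ indices satisfy $\xi_j(y)^2<c\dist(y,\R\tau)^2$. Consequently
\[
B_0\ge\tfrac14\min(1,c\Delta^2/\delta^2).
\]
Let $W$ be the average of the $\widehat F_j$. Its value and its differential at $\tau$ are $O(\delta)$. Remove them by subtracting a constant and a combination, with coefficients $O(\delta)$, of $n-1$ fixed statistics from (i). Afterwards $V(W)=O(\delta)$, and $|W|\le O(\delta)\Delta^2$ by Taylor's formula near $\tau$ and by \eqref{eq:sup} elsewhere. The statistic $B=B_0-W$ is similar with mean $u(\infty)+O(\delta)$, and it has all the required properties once $\delta$ is small.
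\end{proof}

\begin{theorem}\label{th:three}
Under Assumption \ref{as:main}, for every $N\ge M_0$ there is an exact, equivariant randomised interval of finite expected length. It uses three observations, and $M_0$ depends neither on $\gamma$ nor on $h$.
\end{theorem}

\begin{proof}
Take $B$ from Lemma \ref{le:bar}(ii) with $D=D_0$ and with $\eps$ so small that $(1-\gamma)(2+\eps)\le2(1-\eps)$. Apply Lemma \ref{le:int} to $A=(1-\gamma)B/\E_pB$.
\end{proof}

\subsection{Correcting an approximate level}

The interval of Theorem \ref{th:three} is long. To obtain short ones we show that a nearly exact procedure is close to an exact one. Call a statistic \emph{smooth} if it is $C^\infty$ away from the origin. The first lemma removes the singularity that its expectation may have at $p=4$.

\begin{lemma}\label{le:smooth}
For every smooth statistic $A_0$ and every $\eps>0$ there is a smooth statistic $A_1$ with $\sup|A_1-A_0|+V(A_1-A_0)<\eps$ such that $\E_pA_1$ extends holomorphically to a neighbourhood of $[0,4]$.
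\end{lemma}

\begin{proof}
Let $n=|D|\ge2$, identify forms with vectors, and let $d\xi$ be the uniform probability on the unit sphere. For even $f\in L^2$ of mean zero put
\[
\Lambda f(y)=\int f(\xi)\log|\xi\cdot y|\,d\xi .
\]
This is invariant under scaling of $y$. It is smooth if $f$ is, since $\Lambda$ commutes with rotations. We claim that
\begin{equation}\label{eq:L2}
\sup|\Lambda f|+V(\Lambda f)\le K_n\|f\|_2 .
\end{equation}
The first term is bounded by Cauchy--Schwarz. For the second, a line parallel to $\tau$ projects monotonically into a great circle. On that circle $\Lambda f$ is, up to a constant, the convolution of $\log|\cos|$ with the conditional mean of $f$ given the angle of the projection of $\xi$ on the plane of the circle. The Fourier coefficients of $\log|\cos|$ are $O(1/|j|)$, so the derivative of this convolution has $L^2$ norm $O(\|f\|_2)$. This proves \eqref{eq:L2}.

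By the Funk--Hecke formula (see \cite{Rub98}), the kernel $|\xi\cdot y|^\alpha$, $\alpha>-1$, multiplies spherical harmonics of degree $2j$ by
\[
c_n\,\frac{\Gamma(\frac{\alpha+1}2)}{\Gamma(\frac{\alpha+n}2+j)}\prod_{i=0}^{j-1}\Bigl(\frac\alpha2-i\Bigr),\qquad c_n>0 .
\]
For $j\ge1$ this has a simple zero at $\alpha=0$, so $\Lambda$ multiplies these harmonics by a nonzero number. Every even polynomial on the sphere is thus of the form $c+\Lambda f$.

Approximate $A_0$ by such a polynomial in $C^1$ of the sphere, a norm that controls $V$. Next approximate $f$ in $L^2$ by a smooth even $f_1$ of mean zero that vanishes near $\{\xi:\xi(t^2)=0\}$. By \eqref{eq:L2}, $A_1=c+\Lambda f_1$ is as close to $A_0$ as required. Moreover
\[
\E_pA_1=c+\frac12\int f_1(\xi)\log G_p[\xi]\,d\xi .
\]
By Lemma \ref{le:pd}, $G_p[\xi]>0$ for $p\in[0,4]$ and $\xi$ in the support of $f_1$. By compactness its real part stays positive on a neighbourhood of $[0,4]$, which gives the extension.
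\end{proof}

The bound in Theorem \ref{th:unb} depends on $\Omega$ and on the complex values of $F$. With more observations both dependences disappear.

\begin{lemma}\label{le:small}
Let $F$ be holomorphic near $[0,4]$, and real with $|F|<\eps$ on $[0,4]$. There is a statistic $\psi$, on some design, with $\E_p\psi=F(p)$ on $(0,4)$ and $V(\psi)\le4\eps$.
\end{lemma}

\begin{proof}
The form $\xi=e_1-3e_{3/4}+3e_{1/2}-e_{1/4}$ annihilates $1$, $t$ and $t^2$. Choose $\delta\in(0,\frac12)$ so that, on the closed rectangle $[-2\delta,4+2\delta]\times[-\delta,\delta]$, the function $F$ is holomorphic, $|F|<\eps$ at real points, and $G_p[\xi]/(4-p)\ne0$. Put $\Omega=(-\delta,4+\delta)\times(-\delta/2,\delta/2)$ and
\[
f(p)=\frac1{\sigma\sqrt{2\pi}}\int_{-2\delta}^{4+2\delta}F(x)\,e^{-(p-x)^2/(2\sigma^2)}\,dx .
\]
This function is entire and bounded on horizontal strips, and $|f|\le\eps$ on $\R$. As $\sigma\to0$ it tends to $F$ uniformly on $\Omega$. To see this, move the path of integration to height $\im p$; on the two vertical pieces $\re(p-x)^2\ge\frac34\delta^2$.

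For an integer $\ell\ge8$, let $\xi'$ be $\xi$ with all its times divided by $\ell$, and set
\[
\widehat p=\frac{\log(\xi^2/\xi'^2)}{\log\ell},\qquad\rho(p)=\frac{\ell^{p/2}\,G_p(\xi',\xi)}{G_p[\xi]} .
\]
We read $f(\widehat p)$ as $0$ when $\xi\xi'=0$. For $p\in(0,4)$, $\rho$ is the correlation of $\xi(X)$ and $\xi'(X)$. In \eqref{eq:binom} the term $s^p$ and the term $j=1$ contribute nothing, so $G_p(\xi',\xi)=O(\ell^{-4})$ on the closed rectangle. This function vanishes at $p=4$, and by the maximum principle the bound survives division by $4-p$. Hence $\rho\to0$ uniformly on $\Omega$ as $\ell\to\infty$. Now
\[
\E_pf(\widehat p)=\int_\R f\Bigl(p+\frac{\log x^2}{\log\ell}\Bigr)\frac{\sqrt{1-\rho(p)^2}}{\pi(x^2-2\rho(p)x+1)}\,dx .
\]
For large $\ell$ the right side belongs to $\Hol(\Omega)$, and it tends to $f$ in that space. We can therefore fix $\sigma$ and then $\ell$ so that $F_1=F-\E_pf(\widehat p)$ satisfies $K_\Omega\|F_1\|\le\eps$.

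The function $f(\widehat p)$ is constant along lines parallel to $\tau$ but discontinuous at $\tau$, so we cut it off. With $\eta=e_1-4e_{1/2}$ put
\[
\psi_K=f(\widehat p)\Bigl(1-\frac{\eta^2}{K(\xi^2+\xi'^2)}\Bigr)_+ .
\]
Since $\eta(\tau)\ne0$, this vanishes near $\tau$, and it is a statistic with $V(\psi_K)\le2\eps$.

The forms $\xi,\xi',\eta$ are linearly independent and annihilate $t^2$. By scale invariance, $F_2=\E_p[f(\widehat p)-\psi_K]$ may be computed from their Gaussian density under the covariance $G_p/(4-p)$. By Lemma \ref{le:pd}, this density is holomorphic in $p$, and dominated by one integrable function, on a neighbourhood $\Omega'$ of $[0,4]$ that does not depend on $K$. So $F_2\to0$ in $\Hol(\Omega')$ as $K\to\infty$. Fix $K$ with $K_{\Omega'}\|F_2\|\le\eps$ and take $\psi=\psi_K+\widehat F_1+\widehat F_2$.
\end{proof}

\begin{theorem}\label{th:corr}
Let $A_0\ge0$ be a smooth statistic vanishing near $\tau$, with $|\E_pA_0-c|<\eps$ for all $p\in[0,4]$. On some larger design there is a similar statistic $A\ge A_0$ with $A(\tau)=0$ and $V(A-A_0)\le130\,\eps$.
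\end{theorem}

\begin{proof}
Take $A_1$ from Lemma \ref{le:smooth}, and apply Lemma \ref{le:small} to $F=\E_pA_1-c$, for which $|F|<2\eps$. Then $A_2=A_1-\psi$ is similar and $V(A_2-A_0)\le9\eps$. Enlarge the design to contain $D_0$. By subtracting a constant and a statistic from Lemma \ref{le:bar}(i), we may arrange that $A_2$ and its differential vanish at $\tau$, with $V(A_2-A_0)\le10\eps$. By \eqref{eq:sup} and Taylor's formula,
\[
|A_2-A_0|\le5\eps\min(1,\lambda\Delta^2)
\]
for some $\lambda$. Take $B$ from Lemma \ref{le:bar}(ii) for this $\lambda$, with $V(B)\le3$, and put $A=A_2+40\eps B$.
\end{proof}

\section{Large-sample behaviour}\label{se:large}

For $k\ge2$ consider the grid $\{1/k,2/k,\dots,1\}$. Whenever $G_q$ is positive definite on it, let $\widehat\mu_q(y)$ be the generalised least squares slope for the covariance $G_q$. Let $\widehat\sigma_q(y)$ be its usual estimated standard error, and put $T_q=\widehat\mu_q/\widehat\sigma_q$. The quadratic form $\widehat\sigma_q^2$ vanishes exactly when $y$ is proportional to $\tau$ on the grid. Write $v_k(p)=\E_p\widehat\mu_p^2$. Under $\E_p$, the variable $(k-1)\widehat\sigma_p^2/v_k(p)$ is $\chi^2_{k-1}$ and independent of $\widehat\mu_p$, so $T_p$ has the law $t_{k-1}$ \cite[Sec.~3]{AMA26}.

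\subsection{A coarse grid carries almost all the information}

\begin{lemma}\label{le:v}
For $0<p<2$ there is $v(p)>0$ such that $v_k(p)\ge v(p)$ for all $k$ and $v_k(p)\to v(p)$.
\end{lemma}

\begin{proof}
Let $v(p)$ be the infimum of $G_p[\xi]$ over forms with times in $(0,1]$ and $\xi(\tau)=1$. Then $v_k\ge v$. Moving the times of a given form to nearby grid points and renormalising shows that $v_k\to v$. For $t\le1$ we have $t=G_1(t,1)=J_1(t,1)/J_1(1,1)$. So, when $\xi(\tau)=1$, Cauchy--Schwarz gives
\[
J_1(1,1)^2=J_1(\xi,e_1)^2\le J_p[\xi]\,J_{2-p}(1,1)=G_p[\xi]\,J_p(1,1)\,J_{2-p}(1,1).
\]
Hence $v(p)>0$.
\end{proof}

\begin{remark}
Applied to each component of \eqref{eq:model}, the lemma shows that every linear unbiased estimator of $\mu$ has variance at least $\beta^2\sum_r(2-2^{2H_r-1})v(2H_r)\,t_N^{2H_r-2}$. This is the matching lower bound asked for in \cite[Sec.~4]{AMA26}.
\end{remark}

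\subsection{An exact substitute for the Student interval}

\begin{proposition}\label{pr:k}
For every $k\ge2$ there is a similar statistic $A^{(k)}\ge0$ with mean $1-\gamma$, $A^{(k)}(\tau)=0$ and $V(A^{(k)})\le2$, such that
\begin{equation}\label{eq:close}
\sup_{0\le p\le2,\ |x|\le k}\E_p\Bigl|A^{(k)}(X-x\tau)-\mathbf 1\bigl\{|T_p(X-x\tau)|\le t_{k-1,1-\gamma/2}\bigr\}\Bigr|\le\frac1k .
\end{equation}
\end{proposition}

\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, nonincreasing, compactly supported and equal to $1$ near $[0,t_{k-1,1-\gamma/2}^2]$. The number $c=\E_p\chi(T_p^2)$ does not depend on $p$ and exceeds $1-\gamma$. Take the transition of $\chi$ so narrow that $(1-\gamma)/c>1-1/(4k)$, and that the supremum in \eqref{eq:close}, with $\chi(T_p^2)$ in place of $A^{(k)}$, is below $1/(4k)$. The latter is possible because the densities of $T_p(X-x\tau)$ are uniformly bounded. Let $\eps>0$.

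Choose a smooth $w:\R\to[0,1]$, equal to $1$ on $[0,2]$, with compact support in the open set where $G_q$ is positive definite on the grid. Put
\[
\Phi(q,y)=w(q)\,\chi\bigl(T_q(y)^2\bigr)+c\,\bigl(1-w(q)\bigr)\,\chi\bigl(T_1(y)^2/K\bigr).
\]
For every $p\in[0,4]$, including $p=4$ where $X$ is a multiple of $t^2$, the variable $T_1(X)$ is almost surely finite. By Dini's theorem we can fix $K$ so that $|\E_p\Phi(p,X)-c|<\eps/3$ on $[0,4]$.

Next we estimate $q$. Let $\xi_0'$ be $\xi_0$ with its times divided by an integer $\ell$, and let $\widehat q=\log(\xi_0^2/\xi_0'^2)/\log\ell$. It is unchanged by adding multiples of $\tau$. The variable $(\widehat q-p)\log\ell$ is a difference of logarithms of two $\chi^2_1$ variables, so $\E_p|\widehat q-p|=O(1/\log\ell)$ uniformly on $[0,4]$. The function $\Phi$ is smooth in $q$ and in the direction of $y$ on the grid, hence Lipschitz in $q$ uniformly in $y$. Fix $\ell$ so that replacing $\Phi(p,\cdot)$ by $\Phi(\widehat q,\cdot)$ costs less than $\eps/3$ in mean absolute value under each law of $X-x\tau$, for $p\in[0,4]$ and $|x|\le k$.

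Now add $\delta\dist(y,\R\tau)^2$ to each of $\xi_0^2$, $\xi_0'^2$, $\widehat\sigma_q^2$ and $\widehat\sigma_1^2$, the distance being taken on the union of the designs used. Call the resulting function $A_0$. It is smooth and vanishes near $\tau$. Along a line parallel to $\tau$, the estimate $\widehat q$ and the denominators are constant and both terms of $\Phi$ are unimodal. Hence $V(A_0)\le2$.

As $\delta\to0$, $A_0$ tends to $\Phi(\widehat q,\cdot)$ locally uniformly on the open set $\{\xi_0\xi_0'\widehat\sigma_1\ne0\}$. The laws of $X-x\tau$ form a weakly compact family of probabilities on that set, so they are uniformly tight in it. For small $\delta$ this step also costs less than $\eps/3$.

Theorem \ref{th:corr} now gives a similar $A\ge0$ with $A(\tau)=0$ and $V(A-A_0)\le130\eps$. By \eqref{eq:sup}, $|A-A_0|\le65\eps$, so the mean $c'$ of $A$ is within $66\eps$ of $c$. Put $A^{(k)}=(1-\gamma)A/c'$. Then
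\[
V(A^{(k)})\le\frac{(1-\gamma)(2+130\eps)}{c-66\eps},
\]
which is at most $2$ for small $\eps$ because $c>1-\gamma$. Since $w=1$ on $[0,2]$, the supremum in \eqref{eq:close} is at most $1/(2k)+O(\eps)$.
\end{proof}

\subsection{Agreement with the interval for known indices}

We now allow any $m$. Let $\widehat\mu$ be the maximum likelihood estimator computed from all $N$ observations with the true Hurst vector, let $\sigma_N^2$ be its variance, and let $z$ be the standard normal quantile of order $1-\gamma/2$. The Student interval of \cite{AMA26} has endpoints $\widehat\mu\pm z\sigma_N(1+o_\Prob(1))$.

\begin{theorem}\label{th:eff}
There is a sequence $(C_N)_{N\ge M_0}$ of equivariant randomised intervals of finite expected length, using neither $m$ nor the Hurst indices, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $m=1$, then $\Prob_{\mu,\beta,H}(\mu\in C_N)=1-\gamma$ for all $N\ge M_0$, $\mu\in\R$, $\beta>0$ and $H\in(0,1)$;
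\item for every $m$, $\mu$, $\beta$ and every Hurst vector in $(0,1)^m$, the endpoints of $C_N$ are $\widehat\mu\pm z\sigma_N+o_\Prob(\sigma_N)$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D_k$ be the design of $A^{(k)}$ and $n_k$ a common denominator of its points. By Lemma \ref{le:pd} there is $\Lambda_k\ge1$ such that $G_q\le\Lambda_kG_p$, as matrices on $D_k$, for all $p,q\in[0,2]$. Let $k=k(N)$ be the largest $k\in\{2,\dots,N\}$ with $n_k\Lambda_k\le\log N$, so that $k\to\infty$. Let $C_N$ be the interval that Lemma \ref{le:int} associates with $A^{(k)}$. For the finitely many $N$ with no such $k$, use Theorem \ref{th:three}. This gives (i).

For (ii), let $p=2\max_rH_r$, and let $m_0$ be the number of indices attaining the maximum. The vector \eqref{eq:y} is $y=\mu\tau+s_NX'$, where
\[
s_N^2=m_0\beta^2(2-2^{p-1})\,t_{N'}^{\,p-2}.
\]
The covariance of $X'$ lies between $G_p$ and $(1+\eps_N)G_p$, with $\eps_N=O(\Lambda_kN^{-a})$ for some $a>0$. Since $n_k\eps_N\to0$, the laws of $X'$ and $X$ on $D_k$ are at total variation distance $o(1)$.

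The estimator $\widehat\mu_p(y)$ is linear and unbiased, with variance $s_N^2v(p)(1+o(1))$. On the other hand, discarding the components of lower index and using Lemma \ref{le:v} and $N'/N\to1$ gives $\sigma_N^2\ge s_N^2v(p)(1+o(1))$. As $\widehat\mu$ is the best linear unbiased estimator, it follows that
\[
\sigma_N^2\sim s_N^2v(p),\qquad\Var\bigl(\widehat\mu_p(y)-\widehat\mu\bigr)=\Var\widehat\mu_p(y)-\sigma_N^2=o(\sigma_N^2).
\]
The chi-square law of $\widehat\sigma_p^2$ gives $\widehat\sigma_p(y)/\sigma_N\to1$ in probability. With the standard normal variable $Z_N=(\widehat\mu-\mu)/\sigma_N$ we obtain, for each fixed $x$,
\[
T_p\bigl(y-(\mu+x\sigma_N)\tau\bigr)=Z_N-x+o_\Prob(1).
\]
Apply \eqref{eq:close} with the bounded shift $x\sigma_N/s_N$. By Lemma \ref{le:int}, the events $\{\mu+x\sigma_N\in C_N\}$ and $\{|Z_N-x|\le z\}$ differ by an event of probability $o(1)$. This holds simultaneously for any finite set of values of $x$. Taking that set to be a long, fine grid, and using that $C_N$ is an interval, proves (ii).
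\end{proof}

\section{The fractional counterpart}

\begin{theorem}\label{th:fbm}
Replace the components of \eqref{eq:model} by independent fractional Brownian motions, and let $m\ge1$ and $N\ge2$. Suppose that a randomised interval $C$ has coverage $1-\gamma$ for all $\mu$, all $\beta$ and all Hurst vectors in some nonempty open subset of $(0,1)^m$. Then for every $\beta$ and every Hurst vector $H$ there is $c>0$ such that the length $|C|$ satisfies
\[
\sup_\mu\Prob_{\mu,\beta,H}\bigl(|C|\ge l\bigr)\ge c\qquad\text{for all }l>0 .
\]
In particular, if $C$ is equivariant, it is unbounded with probability at least $c$.
\end{theorem}

\begin{proof}
The coverage is the integral of a bounded function against a nondegenerate Gaussian density, so it is real analytic in the Hurst vector. It therefore equals $1-\gamma$ on all of $(0,1)^m$. Give every component the index $K$, take $\beta^{-2}=m(1-K)$, and let $K\uparrow1$.

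Use the coordinates $S=Y(t_1)/t_1$ and $W=(Y(t_j)-t_jS)_{j\ge2}$. If $\xi\neq0$ and $\sum\xi_jt_j=0$, the spectral representation of fractional Brownian motion gives
\[
\Var\sum_j\xi_jY(t_j)=\frac{\Gamma(2K+1)\sin\pi K}{\pi(1-K)}\int_0^\infty\Bigl|\sum_j\xi_j(e^{i\lambda t_j}-1)\Bigr|^2\frac{d\lambda}{\lambda^{1+2K}} .
\]
This has a finite positive limit, so the law of $W$ tends to a nondegenerate Gaussian law $\Pi$. The fractional covariance is $st+O(1-K)$. Hence the covariance of $S$ with $W$ stays bounded, while $\omega_K^2=\Var(S\mid W)\to\infty$. For each fixed $\mu$, the law of $(S,W)$ is thus within $o(1)$, in total variation, of $\mathcal N(0,\omega_K^2)\otimes\Pi$.

Under this product law, each of the points $l,2l,\dots,nl$ is covered with probability $1-\gamma+o(1)$. An interval shorter than $l$ covers at most one of them. So $\{|C|\ge l\}$ has probability at least $1-\gamma-1/n-o(1)$, which exceeds $(1-\gamma)/2$ for a large fixed $n$ and $K$ near $1$.

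Now fix $\beta$ and $H$, and let $\Pi'$ be the corresponding law of $W$. Since $\Pi\ll\Pi'$, there is $c>0$ such that $0\le f\le1$ and $\int f\,d\Pi\ge(1-\gamma)/2$ imply $\int f\,d\Pi'\ge2c$. Thus $\{|C|\ge l\}$ has probability at least $2c$ under $\mathcal N(0,\omega_K^2)\otimes\Pi'$. That law is within $o(1)$ of the mixture of the laws $\Prob_{\mu,\beta,H}$ over $\mu\sim\mathcal N(0,\omega_K^2)$, which proves the bound. For equivariant $C$ the law of $|C|$ does not depend on $\mu$, and we let $l\to\infty$.
\end{proof}

\section{Discussion and concluding remarks}

For one sub-fractional component, exact inference on the drift does not require a known Hurst index, and for fractional noise it fails under arbitrarily small uncertainty about the index. Both facts have the same source. An exact level is an analytic identity in $H$, so it persists until the covariance degenerates. The fractional covariance degenerates at $H=1$ onto the function $t$, which is the drift itself. The normalised sub-fractional covariance passes through $H=1$ and degenerates at $H=2$ onto $t^2$, which the contrast $\xi_0$ distinguishes from a drift.

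These are existence results, and we make no claim about performance at moderate $N$. We have not evaluated $M_0$. Theorem \ref{th:eff}(ii) gives convergence in probability without a rate, and it does not say that the expected length is asymptotically optimal. Three questions remain.

\begin{enumerate}[leftmargin=2em,itemsep=1ex]
\item \emph{Several components.} Can the coverage be exact for all Hurst vectors when $m\ge2$? Our method would need a version of Theorem \ref{th:unb} in several complex variables.
\item \emph{Randomisation.} Theorem \ref{th:fbm} shows that the auxiliary variable alone does not produce exactness. We do not know whether it can be dispensed with in Theorem \ref{th:three}.
\item \emph{The smallest sample size.} The three times in Theorem \ref{th:three} are widely spread, because Lemma \ref{le:curve} is proved for large $M$. Do three consecutive observations suffice?
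\end{enumerate}

\end{document}
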